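\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\VaR}{\underline{\mathrm{VaR}}}
\newcommand{\UVaR}{\overline{\mathrm{VaR}}}
\newcommand{\CTE}{\underline{\mathrm{CTE}}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\title{On the Monotonicity of Multivariate Value-at-Risk and Conditional-Tail-Expectation in the Risk Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
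\maketitle

\begin{abstract}
Let $\X$ be a vector of losses with distribution function $F$. Cousin and Di Bernardino asked whether their multivariate \emph{Value-at-Risk} $\E[\X\mid F(\X)=\alpha]$ increases with $\alpha$ under elliptical dependence, as numerical experiments with Gaussian copulas suggested. We show that the answer is negative at any prescribed pair of levels, even for Gaussian vectors whose correlations are all positive. Along a sequence of such vectors of growing dimension, one normalized component converges to $(\log(1/\alpha))^{1/9}$. The answer is positive for bivariate Gaussian copulas with non-negative correlation. For the \emph{Conditional-Tail-Expectation} we obtain a theorem valid in every dimension and at every level: if $\X$ has the copula of a log-concave and totally positive (MTP$_2$) density, then the law of $\X$ given $F(\X)\ge\alpha$ is stochastically non-decreasing in $\alpha$. The proof uses a localization principle that reduces inequalities for such densities to dimension two. We also prove that every non-singular Gaussian copula has a concave Kendall distribution function.
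\end{abstract}

\section*{Introduction}

Solvency rules for banks and insurers are written in terms of a confidence level, on the understanding that a stricter level calls for more capital. For a single loss this is automatic, because quantile functions are non-decreasing. When several losses cannot be added together, one turns to vector-valued risk measures, and the property has to be proved.

Embrechts and Puccetti (2006) used level sets of the joint distribution function $F$ as multivariate quantiles. Cousin and Di Bernardino (2013, 2014) summarized these sets by two vectors, the lower-orthant \emph{Value-at-Risk} (VaR) and \emph{Conditional-Tail-Expectation} (CTE):
\[
\VaR_\alpha(\X)=\E[\X\mid F(\X)=\alpha],\qquad \CTE_\alpha(\X)=\E[\X\mid F(\X)\ge\alpha].
\]
Raising $\alpha$ moves the conditioning set upwards. This need not raise every component, since one coordinate may rise enough to let another fall. Cousin and Di Bernardino proved monotonicity for Archimedean copulas, where the representation of McNeil and Ne\v{s}lehov\'a (2009) gives the law on each level set explicitly; see also H\"urlimann (2014). In the conclusion of their 2013 paper they left elliptical dependence open, reported numerical support for monotonicity in the Gaussian case, and asked how the conditional law varies with $\alpha$ for general copulas.

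The closest probabilistic result is the theorem of Efron (1965): independent log-concave variables are stochastically increasing in their sum. Saumard and Wellner (2018) extended it to certain dependent pairs. These results condition on a sum, whereas $F$ is in general not a function of a sum of univariate terms.

In this paper we answer the Gaussian question and give a general condition for the monotonicity of the CTE.
\begin{itemize}
\item \emph{Positive correlations do not suffice.} There are Gaussian vectors with positive correlations and growing dimension for which the first components of the VaR and of the CTE, suitably normalized, converge to a function that is strictly decreasing on all of $(0,1)$ (Theorem \ref{thm:counter}). For instance, passing from the level $0.95$ to the level $0.99$ can lower a component by arbitrarily many standard deviations.
\item \emph{Total positivity and log-concavity suffice for the CTE.} For the copula of any log-concave MTP$_2$ density, with arbitrary continuous integrable margins, the CTE is non-decreasing in $\alpha$ and dominates the VaR (Theorem \ref{thm:cte}). This covers, in every dimension, Gaussian copulas with non-negative partial correlations and log-concave one-factor models with non-negative loadings. The VaR itself can fail to be monotone in this class (Example \ref{ex:strip}).
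\item \emph{The Gaussian VaR is monotone in dimension two} when the correlation is non-negative (Theorem \ref{thm:biv}). For MTP$_2$ Gaussian vectors of any dimension, it cannot fall by more than $\beta^{-1/2}$ standard deviations between two levels $\alpha<\beta$ (Corollary \ref{cor:near}). We do not settle whether it is exactly monotone for these vectors.
\end{itemize}

The theorem on the CTE rests on the bisection method of Payne and Weinberger (1960), Gromov and Milman (1987) and Lov\'asz and Simonovits (1993), in the four-function form of Kannan \emph{et al.} (1995). An arbitrary hyperplane cut destroys total positivity. We show that the few cuts which preserve it are enough to reach dimension two (Theorem \ref{thm:loc}).

Section \ref{sec:prelim} collects the tools and studies the Kendall distribution of Gaussian vectors. Section \ref{sec:cte} treats the CTE and Section \ref{sec:var} the Gaussian VaR. The conclusion states the questions that remain.

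\section{Basic notions and preliminaries}\label{sec:prelim}

\subsection*{Stochastic order and risk measures}

Vectors are ordered coordinatewise, and $\wedge$, $\vee$ denote the coordinatewise minimum and maximum. We write $\X\preceq_{st}\Y$ if $\E\chi(\X)\le\E\chi(\Y)$ for all bounded continuous non-decreasing $\chi$. The inequality then extends to all non-decreasing Borel $\chi$ for which the expectations exist (M\"uller and Stoyan, 2002, Section 3.3).

Let $\X=(X_1,\dots,X_d)$, $d\ge2$, have continuous integrable margins, distribution function $F$ and survival function $\overline F$. We allow negative values. The Kendall distribution function is $K(\alpha)=\Pbb[F(\X)\le\alpha]$, and $\overline K=1-K$. Following Cousin and Di Bernardino, for $\alpha\in(0,1)$ we set
\[
\VaR^i_\alpha(\X)=\lim_{\beta\downarrow\alpha}\E[X_i\mid \alpha<F(\X)\le\beta],\qquad
\CTE^i_\alpha(\X)=\E[X_i\mid F(\X)\ge\alpha],
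\]
whenever these quantities exist. The upper-orthant version $\UVaR^i_\alpha(\X)$ conditions on $\overline F(\X)=1-\alpha$ instead.

Replacing the margins by other continuous margins applies a non-decreasing map to each coordinate and leaves the variable $F(\X)$ unchanged. Stochastic monotonicity of the conditional laws is therefore a property of the copula.

\subsection*{Log-concavity and total positivity}

A function $L$ is \emph{supermodular} if $L(x)+L(y)\le L(x\wedge y)+L(x\vee y)$ for all $x,y$. A function $f\ge0$ is \emph{MTP$_2$} if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. A \emph{sublattice} is a set closed under $\wedge$ and $\vee$.

\begin{Definition}
The class $\cP_d$ consists of the probability measures on $\R^d$ with a density that is both log-concave and MTP$_2$.
\end{Definition}

Both properties are preserved by products. They are also preserved when some variables are integrated out, by Pr\'ekopa (1973) for log-concavity and by Karlin and Rinott (1980) for MTP$_2$. Indicators of convex sublattices have both properties. So does $(x,y)\mapsto g(x-cy)$, for $c\ge0$ and $g$ log-concave on $\R$.

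It follows that the classes $\cP_d$ are stable under taking marginals, conditioning on a convex sublattice of positive mass, and convolution with $N(0,\varepsilon^2I)$. It also follows that the distribution function of a law in $\cP_d$ is log-concave and MTP$_2$. We shall use the standard fact that a log-concave function with finite positive integral is bounded by $Ce^{-c|x|}$ for some $C,c>0$.

\begin{Example}\label{ex:class}
The law $N(0,\Sigma)$ belongs to $\cP_d$ exactly when $\Sigma^{-1}$ has non-positive off-diagonal entries, that is, when all partial correlations are non-negative. If $S,Z_1,\dots,Z_d$ are independent with log-concave densities and $a_j\ge0$, the law of $(a_jS+Z_j)_{j\le d}$ belongs to $\cP_d$, as one sees by integrating out $S$.
\end{Example}

\subsection*{Kendall distribution function of a Gaussian vector}

All Gaussian vectors and copulas below are non-singular. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The next result replaces an explicit formula for $K$, and makes no assumption on the signs of the correlations.

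\begin{Proposition}\label{prop:kendall}
Let $\X\sim N(0,\Sigma)$ have density $f$. Let $\lambda_\alpha$ be the measure with density $f/|\nabla F|$ with respect to surface measure on $\{F=\alpha\}$, and let $k(\alpha)$ be its total mass.
\begin{enumerate}
\item[(i)] The function $k$ is a density of $F(\X)$, and $\lambda_\alpha/k(\alpha)$ is the law of $\X$ given $F(\X)=\alpha$. For continuous $\chi$ of at most linear growth, $\int\chi\,d\lambda_\alpha$ is continuous in $\alpha\in(0,1)$.
\item[(ii)] The function $k$ is non-increasing, so $K$ is concave.
\item[(iii)] The variable $\log F(\X)$ has a log-concave density.
\end{enumerate}
\end{Proposition}

\begin{proof}
Put $Q=\Sigma^{-1}$. The minimizer of $x^\top Qx$ on $[1,\infty)^d$ satisfies $Qx\ge0$. Normalizing it gives a unit vector $v$ with positive coordinates and $Qv\ge0$. Define $H=f/(v\cdot\nabla F)$. Since $f(x-y)/f(x)=\exp(y^\top Qx-y^\top Qy/2)$,
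\[
\frac1{H(x)}=\sum_{j=1}^d v_j\int_{\{y\ge0,\ y_j=0\}}\exp\Big(y^\top Qx-\tfrac12y^\top Qy\Big)\,dy,
\]
where the integrals are $(d-1)$-dimensional. The right-hand side is log-convex in $x$ by H\"older's inequality. It is non-decreasing in the direction $v$, because $y^\top Qv\ge0$. Thus $H$ is log-concave and non-increasing in the direction $v$.

For $z\in v^\perp$ and $\alpha\in(0,1)$, there is a unique $s=s(z,\alpha)$ with $F(z+sv)=\alpha$. It is smooth, and increasing in $\alpha$. Write $x(z,\alpha)=z+s(z,\alpha)v$. In the coordinates $(z,\alpha)$ the law of $\X$ has density $H(x(z,\alpha))$, and
\[
\int\chi\,d\lambda_\alpha=\int_{v^\perp}\chi(x(z,\alpha))\,H(x(z,\alpha))\,dz .
\]
This proves the first sentence of (i). It also proves (ii), since $H(x(z,\alpha))$ is non-increasing in $\alpha$. In particular $0<k<\infty$ on $(0,1)$.

As $\log F$ is concave, the set $\{(z,t,s):\log F(z+sv)\ge t\}$ is convex. Hence
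\[
H(x(z,e^t))=\sup\{H(z+sv):\ \log F(z+sv)\ge t\}
\]
is log-concave in $(z,t)$. By Pr\'ekopa's theorem $e^tk(e^t)$ is log-concave, which is (iii).

Finally, $|s(z,\alpha)-s(0,\alpha)|\le|z|/\min_jv_j$ by monotonicity of $F$. For $\alpha\ge\alpha_0>0$ we have $H(x(z,\alpha))\le H(x(z,\alpha_0))\le Ce^{-c|z|}$. Dominated convergence gives the continuity in (i).
\end{proof}

\section{Behavior of the multivariate CTE with respect to risk level}\label{sec:cte}

\subsection{Reduction to dimension two}

Call a map $J:\R^2\to\R^d$ a \emph{lattice map} if
\[
J(y_1,y_2)=x_0+y_1a+y_2b,\qquad a,b\ge0,\quad a\wedge b=0 .
\]
We allow $a$ or $b$ to vanish. Such a map is affine and non-decreasing. It commutes with $\wedge$ and $\vee$, because each of its coordinates depends on at most one variable.

\begin{Theorem}[Localization]\label{thm:loc}
Let $f_1,\dots,f_4$ be bounded continuous functions on $\R^d$, with $f_2,f_4>0$. Suppose that
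\begin{equation}\label{eq:four}
\int f_1\,d\mu\int f_2\,d\mu\le\int f_3\,d\mu\int f_4\,d\mu
\end{equation}
whenever $\mu$ is the image of a law in $\cP_2$ under a lattice map. Then \eqref{eq:four} holds for every $\mu\in\cP_d$.
\end{Theorem}

\begin{proof}
We may assume $d\ge3$. Suppose that \eqref{eq:four} fails for some $\mu\in\cP_d$. After conditioning on a large cube, we may assume that $\mu$ is supported in a compact cube $P_0$. Put
\[
c=\frac{\int f_2\,d\mu}{\int f_4\,d\mu},\qquad g=f_2-cf_4,\qquad h=cf_1-f_3 .
\]
Then $\int g\,d\mu=0$ and $\delta:=\int h\,d\mu>0$. Call a compact convex sublattice $P$ \emph{good} if
\[
\mu(P)>0,\qquad \int_Pg\,d\mu=0,\qquad \int_Ph\,d\mu\ge\delta\mu(P).
\]
The cube $P_0$ is good.

\emph{Step 1: cutting a good set.} Let $P$ be good, let $i,j,l$ be distinct indices, and let $q\in\R^d$. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, let $\theta$ move along the polygonal path
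\[
\mathbf e_i\ \longrightarrow\ -\mathbf e_j\ \longrightarrow\ \mathbf e_l\ \longrightarrow\ -\mathbf e_i .
\]
Every $\theta$ on this path is non-zero and has at most one positive and at most one negative coordinate. A set of the form $\{ux_i\le wx_j+\mathrm{const}\}$ with $u,w\ge0$ is a sublattice. Therefore both sets
\[
P_\theta^\pm=P\cap\{x:\ \pm\,\theta\cdot(x-q)\ge0\}
\]
are convex sublattices.

The integral of $g$ over $P^+_\theta$ is continuous in $\theta$, and takes opposite values at the two ends of the path. So for some $\theta$ the integrals of $g$ over $P_\theta^+$ and $P_\theta^-$ both vanish. At least one of these two sets is good.

\emph{Step 2: the limit has dimension at most two.} Enumerate all choices of $(i,j,l,q)$ with $q\in\mathbb Q^d$ and apply Step 1 successively. This gives good sets $P_0\supset P_1\supset\cdots$, whose intersection $P_\infty$ is a non-empty compact convex sublattice. The projection of $P_\infty$ on any three coordinates has no rational interior point, and so has empty interior. A convex set of dimension at least three has a three-coordinate projection with non-empty interior. Hence $\dim P_\infty\le2$.

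\emph{Step 3: the limit lies in the image of a lattice map.} Take $x^0$ in the relative interior of $P_\infty$, and let $V$ be the linear span of $P_\infty-x^0$. Scaling towards $x^0$ shows that $V$ is a sublattice. In particular the cone $V\cap\R_+^d$ spans $V$.

If $\dim V=2$, let $a,b$ generate the extreme rays of this cone. The vector $a\wedge b$ belongs to the cone and lies below both $a$ and $b$. By extremality it is a multiple of each, so $a\wedge b=0$. If $\dim V<2$, take $b=0$ and $a\ge0$ spanning $V$.

After rescaling, choose distinct $i,j$ such that $a_i=1$ if $a\neq0$, and $b_j=1$ if $b\ne0$. The lattice map
\[
J(y_1,y_2)=x^0+(y_1-x^0_i)a+(y_2-x^0_j)b
\]
satisfies $J(x_i,x_j)=x$ on $P_\infty$. By compactness, $\sup_{x\in P_n}|J(x_i,x_j)-x|\to0$.

\emph{Step 4: conclusion.} Let $\mu_n=\mu(\cdot\mid P_n)$. Its $(i,j)$-marginal belongs to $\cP_2$. Let $\mu_n'$ be the image of this marginal under $J$. By Step 3, $\int f_m\,d\mu'_n-\int f_m\,d\mu_n\to0$ for $m=1,\dots,4$. On the other hand, since $P_n$ is good,
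\[
\int f_1\,d\mu_n\int f_2\,d\mu_n-\int f_3\,d\mu_n\int f_4\,d\mu_n=\int h\,d\mu_n\int f_4\,d\mu_n\ge\delta\min_{P_0}f_4>0 .
\]
Thus $\mu'_n$ violates \eqref{eq:four} for large $n$, a contradiction.
\end{proof}

\subsection{Bivariate case}

Call $L:\R^d\to\R$ \emph{admissible} if it is non-decreasing, concave and supermodular.

\begin{Lemma}\label{lem:plane}
Let $\nu\in\cP_2$ have a positive continuous density $p$. Let $L$ be admissible and $C^1$, with both partial derivatives at least $\varepsilon>0$. Then $\nu(\cdot\mid L\ge t)$ is stochastically non-decreasing in $t\in\R$.
\end{Lemma}

\begin{proof}
Define $\ell$ by $L(x,\ell(x,t))=t$. Then $\ell$ is $C^1$ and $0<\partial_t\ell\le1/\varepsilon$. For each $t$, the map $\ell(\cdot,t)$ is a decreasing bijection of $\R$. Put $A_t=\{L\ge t\}$.

\emph{Step 1: lower quadrants.} Fix $b\in(-\infty,\infty]$ and set
\[
S(x,y)=\int\ind_{\{y\le u<b\}}\,p(x,u)\,du,\qquad V(x,t)=S(x,\ell(x,t)).
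\]
The function $S$ is log-concave, MTP$_2$, non-increasing in $y$, and positive for $y<b$. We claim that
\begin{equation}\label{eq:tp}
V(x,t')V(x',t)\le V(x,t)V(x',t')\qquad(x<x',\ t<t').
\end{equation}
Write $y=\ell(x,t)$, $y+\delta=\ell(x,t')$ and $y'=\ell(x',t)<y$. Concavity and then supermodularity give
\[
L(x',y'+\delta)-L(x',y')\ge L(x',y+\delta)-L(x',y)\ge L(x,y+\delta)-L(x,y)=t'-t .
\]
Hence $\ell(x',t')\le y'+\delta$. If $y+\delta\ge b$, the left side of \eqref{eq:tp} vanishes. Otherwise the monotonicity, log-concavity and MTP$_2$ property of $S$ give, in turn,
\[
\frac{V(x',t')}{V(x',t)}\ge\frac{S(x',y'+\delta)}{S(x',y')}\ge\frac{S(x',y+\delta)}{S(x',y)}\ge\frac{S(x,y+\delta)}{S(x,y)}=\frac{V(x,t')}{V(x,t)} .
\]
This proves \eqref{eq:tp}.

Integrating \eqref{eq:tp} over $x<a<x'$ shows that $\nu(x<a\mid y<b,\,L\ge t)$ is non-increasing in $t$. Taking $b=\infty$ and exchanging the coordinates, the same holds for $\nu(y<b\mid L\ge t)$, for every $b$. Multiplying the two, $\nu(R\mid A_t)$ is non-increasing in $t$ for every quadrant $R=\{x<a,\ y<b\}$ with $a,b\in(-\infty,\infty]$.

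\emph{Step 2: decreasing sets.} For a Borel set $B$ put
\[
\omega_t(B)=\int\ind_B(x,\ell(x,t))\,p(x,\ell(x,t))\,\partial_t\ell(x,t)\,dx ,
\]
so that $\nu(B\cap A_t)=\int_t^\infty\omega_u(B)\,du$. For a quadrant $R$, the function $t\mapsto\omega_t(R)$ is continuous by dominated convergence. Differentiating the conclusion of Step 1 therefore gives, for all $t$ and $R$,
\begin{equation}\label{eq:quad}
\omega_t(R)\ge c_t\,\nu(R\cap A_t),\qquad c_t=\omega_t(\R^2)/\nu(A_t).
\end{equation}

Let $D$ be an open decreasing set and fix $t$. The open set $\{x:(x,\ell(x,t))\in D\}$ is a disjoint union of intervals $(a_n',a_n)$. Put $R_n=\{x<a_n,\ y<\ell(a_n',t)\}$, with $\ell(-\infty,t)=\infty$. The level curve meets $R_n$ exactly above $(a_n',a_n)$, so $\omega_t(D)=\sum_n\omega_t(R_n)$.

The quadrants $R_n$ cover $D\cap A_t$. Indeed, let $(x,y)\in D\cap A_t$ and let $x_0\le x$ solve $\ell(x_0,t)=y$. The arc of the level curve above $[x_0,x]$ lies below $(x,y)$, hence in $D$. So $[x_0,x]$ is contained in one interval $(a_n',a_n)$, and $(x,y)\in R_n$.

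Summing \eqref{eq:quad} gives $\omega_t(D)\ge c_t\nu(D\cap A_t)$. Thus the locally absolutely continuous function $t\mapsto\nu(D\mid A_t)$ has a non-positive derivative almost everywhere. Apply this to the sets $D=\{\chi<c\}$, with $\chi$ continuous and non-decreasing.
\end{proof}

\subsection{Arbitrary dimension}

\begin{Theorem}\label{thm:L}
Let the law of $\X$ belong to $\cP_d$ and let $L$ be admissible. If $t<t'$ and $\Pbb[L(\X)\ge t']>0$, then
\[
[\X\mid L(\X)\ge t]\preceq_{st}[\X\mid L(\X)\ge t'] .
\]
\end{Theorem}

\begin{proof}
Let $\chi$ be bounded, continuous and non-decreasing. For $r>0$ put
\[
w_t=\min\{1,e^{r(L-t)}\}=\int_{-\infty}^t re^{r(u-t)}\,\ind_{\{L\ge u\}}\,du .
\]
We show that every $\mu\in\cP_d$ satisfies
\begin{equation}\label{eq:soft}
\int\chi w_t\,d\mu\int w_{t'}\,d\mu\le\int\chi w_{t'}\,d\mu\int w_t\,d\mu .
\end{equation}

Suppose first that $\mu$ and $L$ are as in Lemma \ref{lem:plane}. The ratio $\int\chi w_t\,d\mu/\int w_t\,d\mu$ is the average over $(-\infty,t]$ of the non-decreasing function $u\mapsto\int\chi\,d\mu(\cdot\mid L\ge u)$. The averaging weight $e^{ru}\mu(L\ge u)\,du$ does not depend on $t$. So the ratio is non-decreasing in $t$, which is \eqref{eq:soft}.

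For general data in dimension two, convolve $\mu$ with a small isotropic Gaussian. Mollify $L$ with a non-negative compactly supported kernel and add $\varepsilon(x_1+x_2)$. The new data satisfy the hypotheses of the lemma. Inequality \eqref{eq:soft} passes to the limit, first in $L$ by dominated convergence, and then in $\mu$ by weak convergence.

In dimension $d$, if $J$ is a lattice map, then $L\circ J$ is admissible and $\chi\circ J$ is non-decreasing. So \eqref{eq:soft} holds for images of laws in $\cP_2$ under lattice maps, and Theorem \ref{thm:loc} extends it to $\cP_d$. Finally, $w_t\to\ind_{\{L\ge t\}}$ pointwise as $r\to\infty$.
\end{proof}

\begin{Theorem}\label{thm:cte}
Let $\X$ have continuous integrable margins and the same copula as some law in $\cP_d$. Then, for $0<\alpha<\beta<1$,
\begin{equation}\label{eq:main}
[\X\mid F(\X)\ge\alpha]\preceq_{st}[\X\mid F(\X)\ge\beta].
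\end{equation}
Consequently each $\CTE^i_\alpha(\X)$ is non-decreasing in $\alpha$, and $\VaR^i_\alpha(\X)\le\CTE^i_\alpha(\X)$ wherever the VaR exists.
\end{Theorem}

\begin{proof}
For \eqref{eq:main} we may assume that the law of $\X$ itself belongs to $\cP_d$. An MTP$_2$ vector satisfies $\Pbb[X_j>x_j\text{ for all }j]\ge\prod_j\Pbb[X_j>x_j]$ (Karlin and Rinott, 1980). Taking $x_j$ to be the quantile of $X_j$ of order $1-(1-\beta)/d$ shows that $\Pbb[F(\X)\ge\beta]>0$. Moreover, $\log F$ is concave with supremum $0$. So for $0<\alpha<1$ the set $\{F=\alpha\}$ lies in the boundary of the convex set $\{F\ge\alpha\}$, and has probability zero.

Let $\X_\varepsilon=\X+\varepsilon\mathbf Z$, with $\mathbf Z$ an independent standard Gaussian vector. Its law belongs to $\cP_d$ and its distribution function $F_\varepsilon$ is positive, so $\log F_\varepsilon$ is admissible. Theorem \ref{thm:L} gives \eqref{eq:main} for $\X_\varepsilon$. As $\varepsilon\to0$, $F_\varepsilon\to F$ uniformly, and hence $(\X_\varepsilon,F_\varepsilon(\X_\varepsilon))\to(\X,F(\X))$ almost surely. This proves \eqref{eq:main}, and with it the monotonicity of the CTE for any margins.

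The number $\CTE^i_\alpha$ is a weighted average of $\CTE^i_\beta$ and $\E[X_i\mid\alpha<F(\X)\le\beta]$. The former is at least $\CTE^i_\alpha$, so the latter is at most $\CTE^i_\alpha$. Let $\beta\downarrow\alpha$.
\end{proof}

Theorem \ref{thm:cte} applies to all the models of Example \ref{ex:class}. The next example shows that its monotonicity statement does not extend to the VaR.

\begin{Example}\label{ex:strip}
Let $\X$ be uniform on the convex sublattice $[0,1]\times R$, where
\[
R=\{(x,y)\in[0,N]^2:|x-y|\le1\},\qquad N\ge2 .
\]
The set $R$ has area $a=2N-1$. On $R$, the distribution function of $(X_2,X_3)$ is $G/a$, with
\[
G(x,y)=xy-\tfrac12(x-1)_+^2-\tfrac12(y-1)_+^2 .
\]
Let $\kappa$ be the density of the image under $G$ of Lebesgue measure on $R$. For $x,y\ge1$ we have $G=x+y-1-(x-y)^2/2$, and elsewhere on $R$ we have $G<3/2$. Hence $\kappa=1$ on $[3/2,a-3/2]$ and $\kappa\le1$ on $[a-3/2,a]$. On $(0,3/2)$ the function $\kappa$ does not depend on $N$. The unit square, where $G=xy$, gives $\kappa(u)\ge\log(1/u)$ for $u<1$.

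Since $F(\X)=X_1G(X_2,X_3)/a$ with $X_1$ uniform and independent of $(X_2,X_3)$,
\[
\VaR^1_{w/a}(\X)=\frac{w\int_w^a\kappa(u)u^{-2}\,du}{\int_w^a\kappa(u)u^{-1}\,du}.
\]
For fixed $w>0$, the denominator is asymptotic to $\log a$ as $N\to\infty$. The numerator is at most $1$ for $w=2$. For $w=e^{-3}$ it is at least $e^{-3}\int_0^3se^s\,ds>2$. For large $N$, the VaR at level $e^{-3}/a$ therefore exceeds the VaR at the higher level $2/a$.
\end{Example}

\section{Behavior of the multivariate VaR in the Gaussian case}\label{sec:var}

\subsection{Comparison of multivariate VaR and CTE}

For Gaussian vectors, the concavity of $K$ keeps the two risk measures close, uniformly in the dimension and in the correlations.

\begin{Proposition}\label{prop:gap}
Let $\X\sim N(0,\Sigma)$, $\sigma_i^2=\Sigma_{ii}$ and $\alpha\in(0,1)$. Then
\begin{equation}\label{eq:gap}
\big|\CTE^i_\alpha(\X)-\VaR^i_\alpha(\X)\big|\le\sigma_i/\sqrt\alpha .
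\end{equation}
\end{Proposition}

\begin{proof}
Put $c(t)=\CTE^i_{e^t}(\X)$ for $t<0$, and
\begin{align*}
\Lambda(\theta,t)&=\log\Pbb[F(\X+\theta\Sigma\mathbf e_i)\ge e^t]\\
&=\log\overline K(e^t)+\log\E[e^{\theta X_i}\mid F(\X)\ge e^t]-\tfrac12\theta^2\sigma_i^2 .
\end{align*}
By the first expression and Pr\'ekopa's theorem, $\Lambda$ is jointly concave. By the second expression and Jensen's inequality, $\Lambda(\theta,t)\ge\log\overline K(e^t)+\theta c(t)-\theta^2\sigma_i^2/2$. Take $t=\log\alpha$, insert this bound in
\[
\Lambda(\theta,t+u)+\Lambda(-\theta,t-u)\le2\Lambda(0,t),
\]
and optimize in $\theta$. For small $u$ this yields
\[
\frac{(c(t+u)-c(t-u))^2}{4\sigma_i^2}\le-\log\frac{\overline K(\alpha e^u)\,\overline K(\alpha e^{-u})}{\overline K(\alpha)^2}.
\]

Let $h=\alpha k(\alpha)/\overline K(\alpha)$. Since $\overline K$ is convex, $\overline K(\alpha e^{\pm u})/\overline K(\alpha)\ge1-h(e^{\pm u}-1)$. The right side above is therefore at most $(h^2+h)u^2+o(u^2)$. By Proposition \ref{prop:kendall}(i), $c$ is differentiable with $c'(t)=h\,(\CTE^i_\alpha-\VaR^i_\alpha)$. Letting $u\to0$ gives
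\[
(\CTE^i_\alpha-\VaR^i_\alpha)^2\le\sigma_i^2(1+1/h).
\]
Finally $\overline K(\alpha)\le(1-\alpha)k(\alpha)$ because $k$ is non-increasing, so $1+1/h\le1/\alpha$.
\end{proof}

Concavity in $\theta$ also gives $\Lambda(\theta,t)\le\Lambda(0,t)+\theta c(t)$. Chernoff's bound then yields the standard concentration inequality for a Gaussian law conditioned on a convex set, which we record for later use:
\begin{equation}\label{eq:conc}
\Pbb\big[\,|X_i-\CTE^i_\alpha(\X)|\ge r\ \big|\ F(\X)\ge\alpha\big]\le2e^{-r^2/(2\sigma_i^2)},\qquad r\ge0 .
\end{equation}

\begin{Corollary}\label{cor:near}
If $\X\sim N(0,\Sigma)$ has non-negative partial correlations, then
\[
\VaR^i_\alpha(\X)\le\VaR^i_\beta(\X)+\sigma_i/\sqrt\beta,\qquad0<\alpha<\beta<1 .
\]
\end{Corollary}

\begin{proof}
Theorem \ref{thm:cte} gives $\VaR^i_\alpha\le\CTE^i_\alpha\le\CTE^i_\beta$. Apply \eqref{eq:gap} at level $\beta$.
\end{proof}

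\subsection{Bivariate Gaussian copula case}

\begin{Theorem}\label{thm:biv}
Let $\X$ have continuous integrable margins and a Gaussian copula with $\rho:=\rho_{12}\ge0$. Suppose that $d=2$, or more generally that $(X_1,X_2)$ is independent of $(X_3,\dots,X_d)$. Then, for $i=1,2$, the law of $X_i$ given $F(\X)=\alpha$ is stochastically non-decreasing in $\alpha$. Both $\VaR^i_\alpha(\X)$ and $\UVaR^i_\alpha(\X)$ are non-decreasing on $(0,1)$.
\end{Theorem}

\begin{proof}
For the stochastic order, take standard normal margins and $i=1$. Suppose first that $d=2$. The curve $\{F=\alpha\}$ is the graph of a function $\ell(\cdot,\alpha)$ on $(\Phi^{-1}(\alpha),\infty)$, and $\ell$ is increasing in $\alpha$. In the coordinate $x_1$, the measure $\lambda_\alpha$ has density $f/\partial_2F$. With $s=\sqrt{1-\rho^2}$, this gives
\[
\Pbb[X_1>x\mid F(\X)=\alpha]=\frac1{s\,k(\alpha)}\int_x^\infty\frac{\varphi}{\Phi}\Big(\frac{u-\rho\,\ell(u,\alpha)}{s}\Big)\,du,\qquad\alpha<\Phi(x).
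\]
The integrand is non-decreasing in $\alpha$, because $\varphi/\Phi$ is decreasing and $\rho\ge0$. So is $1/k(\alpha)$, by Proposition \ref{prop:kendall}(ii). For $\alpha\ge\Phi(x)$ the probability equals $1$. This settles the case $d=2$.

If $d>2$, then $\log F(\X)=T_1+T_2$, where $T_1$ and $T_2$ are the corresponding variables for the two independent blocks. They have log-concave densities by Proposition \ref{prop:kendall}(iii), the case of a block of size one being immediate. Let $\chi$ be bounded, continuous and non-decreasing. We have just seen that $m(t)=\E[\chi(X_1)\mid T_1=t]$ is non-decreasing. For independent log-concave $T_1,T_2$ and such an $m$, the theorem of Efron (1965) states that $\E[m(T_1)\mid T_1+T_2=t]$ is non-decreasing in $t$. This is a version of $\E[\chi(X_1)\mid F(\X)=e^t]$. The continuity in Proposition \ref{prop:kendall}(i) gives the claim at every level.

For general margins, the conditional mean is thus a non-decreasing function of $\alpha$, and $\VaR^i_\alpha$ is its right limit. For the upper-orthant VaR, use central symmetry: with normal margins, the law of $X_i$ given $\overline F(\X)=1-\alpha$ is that of $-X_i$ given $F(\X)=1-\alpha$.
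\end{proof}

\subsection{A decreasing VaR under positive correlations}

\begin{Theorem}\label{thm:counter}
There are centered Gaussian vectors $\X^{(N)}$ of dimension $N+o(N)$, with all correlations positive and all variances tending to $1$, and constants $c_N\to\infty$, such that for every $\alpha\in(0,1)$,
\[
\lim_{N\to\infty}\frac{\VaR^1_\alpha(\X^{(N)})}{c_N}=\lim_{N\to\infty}\frac{\CTE^1_\alpha(\X^{(N)})}{c_N}=\Big(\log\frac1\alpha\Big)^{1/9}.
\]
\end{Theorem}

The example has two factors, $S_0$ and $S_1$. A large group of risks depends on $S_0$ alone, and a smaller group depends on both. As the level rises, the large group pushes $S_0$ upwards faster than the small group requires. The small group then needs less help from $S_1$, whose conditional mean falls. The first risk is essentially $S_1$.

\begin{proof}
Let $A$ and $B$ partition $\{2,\dots,N+m+1\}$, with $|A|=N$ and $|B|=m$, and set
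\[
m=\lfloor N^{0.96}\rfloor,\qquad\delta=N^{-0.51},\qquad\varepsilon=\tfrac43N^{-0.49}.
\]
Note that $\delta\varepsilon N=4/3$, while $\delta^2N$, $\delta\varepsilon m$ and $\varepsilon^2m$ are all $O(N^{-0.02})$. For $s=(s_0,s_1)$, put $h_j(s)=\delta s_0$ if $j\in A$ and $h_j(s)=\varepsilon(s_0+s_1)$ if $j\in B$. With independent standard normal variables $S_0,S_1,Z_j$ and $S=(S_0,S_1)$, define $\X=\X^{(N)}$ by
\[
X_1=S_1+S_0/N,\qquad X_j=Z_j+h_j(S)\quad(j\in A\cup B).
\]
This vector is non-singular, its correlations are positive, and its variances tend to $1$.

Fix $\alpha$, and put $\tau=\log(1/\alpha)$ and $\eta=N^{-1/3}$. Constants may depend on $\alpha$, and $N$ is large. Let $\psi=-\log\Phi$, and for $y\in\R^{A\cup B}$ let $T(y)=\sum_j\psi(y_j)$. Write $\Y=\mathbf Z+h(S)$ for the vector $(X_j)_{j\in A\cup B}$.

\emph{Step 1: comparison with independence.} On $\R$ we have
\[
\varphi/\Phi\le C\sqrt{\log N}\,\psi+1/N .
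\]
For $x\le0$ this follows from $\varphi(x)/\Phi(x)\le1+|x|$ and $\psi(x)\ge\log2+x^2/2$. For $0\le x\le\sqrt{2\log N}$ it follows from $\varphi(x)\le(1+x)(1-\Phi(x))$. For larger $x$ it follows from $2\varphi(x)\le1/N$.

Since $Te^{-T}\le1$, the function $e^{-T}$ is therefore $O(\sqrt{\log N})$-Lipschitz for the maximum norm. (This is a special case of an inequality of Nazarov, 2003.) Now
\[
F(x_1,y)=\E\big[\ind_{\{X_1\le x_1\}}\,e^{-T(y-h(S))}\big]
\]
and $\varepsilon\sqrt{\log N}=o(\eta)$. So, uniformly in $(x_1,y)$,
\begin{equation}\label{eq:approx}
e^{-T(y)}-\Pbb[X_1>x_1]-o(\eta)\le F(x_1,y)\le e^{-T(y)}+o(\eta).
\end{equation}

\emph{Step 2: the most likely value of the factors.} Let $n$ be a real number in $[N/(2\tau),2N/\tau]$. The estimates of Steps 2 and 3 are uniform in this range. Let $M_n$ have distribution function $\Phi^n$, and put
\[
G_n(u)=\int\varphi(y-u)\Phi(y)^n\,dy=\E\,\Phi(u-M_n),\qquad g_n=\log G_n .
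\]
The function $g_n$ is increasing, and concave by Pr\'ekopa's theorem. The function $g_n(u)+u^2/2$ is a log-Laplace transform, so it is convex. Hence $-1\le g_n''\le0$. Also $g_n'(0)=\E M_{n+1}=O(\sqrt{\log N})$.

Let $s^*$ be the unique maximizer of
\[
I(s)=-\tfrac12|s|^2+\sum_{j\in A\cup B}g_n(h_j(s)).
\]
It depends continuously on $n$, and $I(s)\le I(s^*)-|s-s^*|^2/2$. With $u_A=\delta s_0^*$ and $u_B=\varepsilon(s_0^*+s_1^*)$, the first-order conditions read
\begin{equation}\label{eq:foc}
s_0^*=\delta Ng_n'(u_A)+\varepsilon m\,g_n'(u_B),\qquad s_1^*=\varepsilon m\,g_n'(u_B).
\end{equation}
Thus $s^*\ge0$, so both derivatives in \eqref{eq:foc} are at most $g_n'(0)$. It follows that $|s^*|=O(\sqrt N)$ and $0\le u_A=O(N^{-0.01})$. Using $|g_n''|\le1$, we also get
\begin{equation}\label{eq:uB}
u_B=\tfrac43g_n'(u_A)+2\varepsilon^2m\,g_n'(u_B)=\tfrac43\,\E M_{n+1}+O(N^{-0.01}).
\end{equation}

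Let $b_n=\Phi^{-1}(1-1/n)$ and $\xi_n=b_n(M_n-b_n)$. It is classical that $\xi_n$ converges in law to a standard Gumbel variable $\xi$, and that $\E\xi_n$ converges to Euler's constant $\gamma$ (Pickands, 1968). The extension to non-integer $n$ follows from monotonicity in $n$ and $b_{n+1}-b_n=O(1/n)$. So \eqref{eq:uB} gives
\[
u_B-M_n=\frac{b_n}3+\frac{\gamma_N-\xi_n}{b_n},\qquad\gamma_N\to\tfrac43\gamma .
\]
Consequently $G_n(u_B)\to1$ and
\[
\frac{G_n'(u_B)}{\varphi(b_n/3)}=\E\exp\Big(\frac{\xi_n-\gamma_N}3-\frac{(\xi_n-\gamma_N)^2}{2b_n^2}\Big)\longrightarrow c:=e^{-4\gamma/9}\,\E e^{\xi/3}\in(0,\infty).
\]
Here uniform integrability follows from $\Pbb[\xi_n>x]\le n(1-\Phi(b_n+x/b_n))\le e^{-x}$ for $x\ge0$.

Since $\varphi(b_n)\sim b_n/n$, we have $\varphi(b_n/3)\sim(N/n)^{1/9}\varphi(b_N/3)$. By \eqref{eq:foc},
\begin{equation}\label{eq:s1}
s_1^*\sim c_N\,(N/n)^{1/9},\qquad c_N:=c\,\varepsilon m\,\varphi(b_N/3)=N^{0.47-1/9+o(1)}.
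\end{equation}
The constants $c_N$ do not depend on $\alpha$, and $N^{1/3}=o(c_N)$.

\emph{Step 3: the choice of $n$.} Let $\widetilde\Y$ have independent coordinates $\widetilde Y_j$ with densities
\[
\varphi(y-h_j(s^*))\,\Phi(y)^n/G_n(h_j(s^*)).
\]
As $h_j(s^*)\ge0$, the ratio of this density to that of $M_{n+1}$ is non-decreasing, so $M_{n+1}\preceq_{st}\widetilde Y_j$. The function $\psi$ is decreasing and $(n+1)\psi(M_{n+1})$ is standard exponential. Hence
\[
\E\psi(\widetilde Y_j)\le1/n,\qquad\E\psi(\widetilde Y_j)^2\le2/n^2 .
\]
For $j\in A$ and $y\ge0$, the density ratio equals $e^{u_Ay-u_A^2/2}G_n(0)/G_n(u_A)$, which is at least
\[
\exp\big(-\tfrac12u_A^2-u_Ag_n'(0)\big)=1-o(1).
\]
So $n\E\psi(\widetilde Y_j)\to1$ for $j\in A$. Since $m=o(N)$, we obtain $\E T(\widetilde\Y)=N/n+o(1)$.

By the intermediate value theorem, we can now choose $n$ so that $\E T(\widetilde\Y)=\tau-2\eta$. Then $N/n\to\tau$. The variance of $T(\widetilde\Y)$ is $O(1/N)=o(\eta^2)$, so
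\begin{equation}\label{eq:cheb}
\Pbb[\tau-3\eta\le T(\widetilde\Y)\le\tau-\eta]\to1 .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:approx}, $F(\X)\ge\alpha$ implies $T(\Y)\le\tau+\eta$. Markov's inequality gives
\begin{equation}\label{eq:upper}
\Pbb[F(\X)\ge\alpha]\le e^{n(\tau+\eta)}\,\E e^{-nT(\Y)}=\frac{e^{n(\tau+\eta)}}{2\pi}\int_{\R^2}e^{I(s)}\,ds\le e^{n(\tau+\eta)+I(s^*)}.
\end{equation}
Consider the event
\[
\mathcal E=\big\{S\in s^*+[0,1]^2\big\}\cap\big\{T(\mathbf Z+h(s^*))\le\tau-\eta\big\}.
\]
On $\mathcal E$ we have $T(\Y)\le\tau-\eta$, because $h$ is non-decreasing and $T$ is decreasing. We also have $X_1=s_1^*+O(1)\ge N^{1/3}$. So $\mathcal E\subset\{F(\X)\ge\alpha\}$ by \eqref{eq:approx}.

The two events defining $\mathcal E$ are independent. The first has probability at least $\exp(-|s^*|^2/2-O(\sqrt N))$. The second has probability
\[
\exp\Big(\sum_jg_n(h_j(s^*))\Big)\ \E\big[e^{nT(\widetilde\Y)}\,\ind_{\{T(\widetilde\Y)\le\tau-\eta\}}\big].
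\]
With \eqref{eq:cheb}, this gives $\Pbb[\mathcal E]\ge\exp\big(I(s^*)+n(\tau-3\eta)-O(\sqrt N)\big)$. Dividing by \eqref{eq:upper},
\[
\Pbb[\mathcal E\mid F(\X)\ge\alpha]\ge\exp\big(-4n\eta-O(\sqrt N)\big)=\exp\big(-O(N^{2/3})\big).
\]
Since $X_1=s_1^*+O(1)$ on $\mathcal E$, the concentration bound \eqref{eq:conc} forces
\[
\CTE^1_\alpha(\X)=s_1^*+O(N^{1/3}).
\]
By \eqref{eq:s1} and $N/n\to\tau$, the right side is asymptotic to $c_N\tau^{1/9}$. Proposition \ref{prop:gap} gives the same limit for the VaR.
\end{proof}

\begin{Remark}
The failure persists for positive losses, the setting of Cousin and Di Bernardino. Fix $\alpha<\beta$ and take $N$ such that both risk measures are smaller at $\beta$ than at $\alpha$. Replace each $X_j$ by $\log(1+e^{X_j+r})$. This keeps the copula, and $\log(1+e^{x+r})-r\downarrow x$ as $r\to\infty$. So the strict inequalities survive for large $r$. The upper-orthant VaR fails as well, because $\UVaR^1_\alpha=-\VaR^1_{1-\alpha}$ for centered Gaussian vectors.
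\end{Remark}

\begin{Remark}
Gaussian vectors with non-negative correlations are associated (Pitt, 1982). Theorem \ref{thm:counter} therefore shows that MTP$_2$ cannot be weakened to association in Theorem \ref{thm:cte}.
\end{Remark}

\section*{Conclusion and perspectives}

A stricter risk level can lower a component of the multivariate VaR or CTE, even in a Gaussian model with positive correlations and at the levels used in practice. Total positivity together with log-concavity rules this out for the lower-orthant CTE, in every dimension and for all continuous integrable margins. For the VaR, we have proved exact monotonicity for a non-negatively correlated Gaussian pair, and a dimension-free bound on any decrease for MTP$_2$ Gaussian vectors.

Two questions remain. The first is whether the VaR is exactly monotone for every MTP$_2$ Gaussian copula with $d\ge3$. By Example \ref{ex:strip}, a proof would have to use more than log-concavity and total positivity. The second is the smallest dimension in which positive correlations allow a decrease. By Theorem \ref{thm:biv} it is at least three, while the construction of Theorem \ref{thm:counter} is asymptotic and needs a very large dimension.

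\end{document}
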